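# Exploring the Sample Complexity of Iterative Magnitude Pruning and Recursive Feature Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative magnitude pruning (IMP) and recursive feature elimination (RFE) repeatedly fit a model, discard its smallest weights, and refit on the same data. Both are meant for problems with far more parameters than samples. In that regime it has been unclear, even for linear models, whether they keep the weights that matter. We answer this question for Gaussian features. Consider $n$ samples of $p$ features, of which $k\ge4$ are relevant and of comparable strength. We prove that $T$ rounds of gradual pruning lose a relevant feature with probability $O(Tk^{3/2}\sqrt{\log p/n})$. Thus the usual constant-rate IMP recovers the support from $O(k^3\log^3p)$ samples, and RFE with a hard-margin support vector machine has a similar screening guarantee. We then show that the sample size $T^2k^3\log p$ is optimal over gradual schedules, although one-shot pruning needs only $O(k\log p)$ samples. The proofs extend the connection between pruning and denoising, found by Li, Sattar, Thrampoulidis and Oymak for a single round, to any number of rounds without sample splitting.

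## 1 Introduction

Winning lottery tickets are found by training a model, removing a fixed fraction of its smallest weights, and training again [1, 2]. The same loop was introduced for gene selection as recursive feature elimination [3], with a support vector machine (SVM) as the learner. A discarded weight never returns, so every relevant weight has to survive every round. This raises a basic question. *When $n\ll p$, does the loop keep the relevant features with a number of samples polynomial in $k$ and $\log p$? If so, how many does it need?*

The obstacle is data reuse. After one round, the surviving features are those that happen to fit the labels well. They are no longer independent of the labels or of each other, and each further round compounds the dependence.

Our starting point is an idea of Li, Sattar, Thrampoulidis and Oymak [4]. They describe the minimum-norm solution as a shrunken copy of the ground truth plus Gaussian noise, which turns one-shot pruning into a denoising problem. We show that an exact version of this description holds on the relevant coordinates at every round. What is lost is control of the noise level. This loss turns out to be real, and it determines the sample complexity.

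**Contributions:** We obtain matching upper and lower bounds.

- **Recovery with data reuse.** We prove a survival guarantee for every learner that returns the minimum-norm model whose predictions lie in a convex set containing the true predictions (Theorem 3.2). This covers interpolation, ridge regression tuned to the noise level, and the hard-margin SVM. For regression it gives exact support recovery (Theorem 3.3). To our knowledge, these are the first such guarantees for constant-rate IMP and SVM-RFE with a sample size polylogarithmic in $p$.

- **The cost of iterating.** We construct gradual schedules that need $n\gtrsim T^2k^3\log p$ samples even without label noise (Theorem 4.1). The construction rests on a scalar recursion for the pruning dynamics (Proposition 4.3). It shows that repeated pruning can squeeze the irrelevant features into a thin slab, which amplifies the noise on the relevant weights.

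### 1.1 Related work

**One-shot pruning:** The distributional description in [4] was made rigorous for pruning in [5]. Wang and Leng [6], following Fan and Lv [7], use rotational invariance to show that thresholding the minimum-norm interpolator once retains the relevant variables. LaBonte, Lai and Muthukumar [8] prove support recovery from minimum-norm interpolators with anisotropic features.

**Iterative pruning:** The closest work is by Elesedy, Kanade and Teh [9], who prove support recovery for IMP in linear models. Their condition requires the null space of the design to be orthogonal to the target, which almost surely fails for a Gaussian design with $n<p$. Xie et al. [10] apply IMP to random feature models. Dasgupta, Goldberg and Kosorok [11] prove consistency of a risk-based form of RFE in moderately high dimensions. Guarantees for iterative hard thresholding, such as [12], concern an algorithm in which discarded weights can return.

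**Repeated least squares:** Kaushik, Romberg and Muthukumar [13] extend the description in [5] to a fixed number of reweighted least-squares rounds. They draw a fresh batch for each round and leave the reuse of one batch open.

Section 2 defines the model and the algorithm. Section 3 states the recovery guarantees, Section 4 shows that they are tight, and Section 5 lists what remains open. Proofs are in the appendices.

## 2 Problem Setup

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $X_S$ for the columns of $X$ indexed by $S$. The standard Gaussian measure on $\mathbb R$ is $\gamma$, and its density is $\varphi$. Positive constants $c,C$ may change between lines.

Throughout, $n<p$. The ground truth $\beta\in\mathbb R^p$ is a unit vector with support $J$ of size $k\ge4$. Set $R=1/\min_{j\in J}|\beta_j|\ge\sqrt k$. We call $\beta$ *flat* if $\beta_j=1/\sqrt k$ on $J$.

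**Definition 2.1 (Data).** The labels are $y\in\mathbb R^n$ and the design is
$$X=s\beta^T+G(I_p-\beta\beta^T),$$
where $s\in\mathbb R^n$, and $G$ has i.i.d. $\mathcal N(0,1)$ entries independent of $(s,y)$. In particular $X\beta=s$.

**Definition 2.2 (Minimum-norm learner).** Given a closed convex set $\mathcal C\subset\mathbb R^n$ determined by $y$, the fit on features $S$ is
$$\theta(S)=\arg\min\{\|\theta\|:\ \operatorname{supp}\theta\subseteq S,\ X\theta\in\mathcal C\}.$$

If $s\in\mathcal C$, the fit exists for every $S\supseteq J$. These are the only fits we need. We have two examples in mind.

- **Regression.** Here $s\sim\mathcal N(0,I_n)$, so $X$ is a standard Gaussian matrix, and $y=X\beta+\sigma\epsilon$ with independent $\epsilon\sim\mathcal N(0,I_n)$. Take $\mathcal C=\{z:\|z-y\|\le\nu\sqrt n\}$. We allow $\nu=\sigma=0$, which is *noiseless interpolation*, the limit of gradient descent restarted from zero. We also allow fixed $\sigma<\nu<\sqrt{1+\sigma^2}$, which is ridge regression tuned to training error $\nu^2$.

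- **Classification.** Here $y_i\in\{\pm1\}$ and $y_is_i\ge\rho>0$. Take $\mathcal C=\{z:y_iz_i\ge\rho\text{ for all }i\}$. The fit is the hard-margin SVM without intercept, multiplied by $\rho$.

**Definition 2.3 (Iterative pruning).** A schedule is a fixed sequence $p=m_0>m_1>\dots>m_T\ge k$. Start from $S_0=[p]$. Round $t$ computes $\theta(S_{t-1})$ and lets $S_t\subset S_{t-1}$ index its $m_t$ largest magnitudes, with ties broken by index. The schedule is *gradual* if $m_t\ge m_{t-1}/2$ for all $t\ge2$.

The first round is unrestricted, which permits an initial screening. Pruning 20% per round, as in [2], and halving, as in [3], are both gradual.

## 3 Denoising and Support Recovery with Data Reuse

The analysis uses a *protected run*. In round $t$, this run keeps $J$ together with the $m_t-k$ largest weights outside $J$. Let $\theta^t$ be its fit in round $t$, and let $\tau_t$ be the largest magnitude it discards. The real and protected runs agree until the real one loses a relevant feature. Hence
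$$\Big\{\min_{j\in J}|\theta^t_j|>\tau_t\ \ \forall t\le T\Big\}\subseteq\{J\subseteq S_T\}\subseteq\Big\{\min_{j\in J}|\theta^t_j|\ge\tau_t\ \ \forall t\le T\Big\}.\tag{3.1}$$

Let the columns of $U\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of the orthogonal complement of $\beta_J$ in $\mathbb R^J$. Decompose
$$\theta^t_J=a_t\beta_J+Ub_t .$$

**Lemma 3.1 (Denoising at every round).** Let $O$ be an independent Haar orthogonal matrix of size $k-1$. Given $(s,y)$, the sequences $(a_t,\tau_t,b_t)_{t\le T}$ and $(a_t,\tau_t,Ob_t)_{t\le T}$ have the same law.

So the relevant weights are always a multiple of the ground truth plus spherical noise. The size $\|b_t\|$ of the noise is unknown. However, a weight is pruned only when the noise nearly cancels the signal, and such cancellation is unlikely at every noise level. This gives our first main result.

**Theorem 3.2 (Relevant features survive).** Fix $(s,y)$ such that
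$$s\in\mathcal C,\qquad\|s\|\le B\sqrt n,\qquad\operatorname{dist}(0,\mathcal C)\ge\sqrt n/B .$$
For every gradual schedule with $m_T\ge2k$,
$$\mathbb P(J\not\subseteq S_T)\le CkR\sum_{t=1}^T\left(\sqrt{\frac{\log p}{n}}+\frac1{\sqrt{m_{t-1}}}\right),$$
where $C$ depends only on $B$.

For the SVM we have $\operatorname{dist}(0,\mathcal C)=\rho\sqrt n$. With halving and flat $\beta$, the bound is
$$Ck^{3/2}\big(n^{-1/2}\log^{3/2}p+m_T^{-1/2}\big).$$
Thus SVM-RFE uses $O(k^3\log^3p)$ samples to reduce $p$ features to $O(k^3)$, and keeps all relevant ones with probability $0.99$. For regression, pruning can continue to the very end.

**Theorem 3.3 (Exact recovery).** In the regression model, every gradual schedule satisfies
$$\mathbb P(J\not\subseteq S_T)\le C\,TkR\sqrt{\frac{\log p}{n}},$$
where $C$ depends only on $\sigma$ and $\nu$. If $m_T=k$, this bounds $\mathbb P(S_T\ne J)$.

For flat $\beta$, the sufficient sample size is $n\gtrsim T^2k^3\log p$. A constant pruning rate has $T=O(\log p)$.

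## 4 Noise Amplification and the Role of the Schedule

In the first round the noise is spread over all $p$ coordinates, and $O(R^2\log p)$ samples suffice (see Step 3 of Appendix A.2). One might therefore expect the extra factor $T^2k^2$ to be an artifact of the proof. The next theorem shows that it is necessary.

**Theorem 4.1 (Theorem 3.3 is tight).** There are absolute constants $c,C_0>0$ with the following property. Consider noiseless interpolation with flat $\beta$. Fix $k\ge4$, $T\ge C_0\log k$ and $\alpha>0$, and let $p\to\infty$ with $n/(2\log p)\to\alpha$. There are gradual $T$-round schedules for which
$$\limsup_{p\to\infty}\mathbb P(J\subseteq S_T)\le2\exp\left(-c\min\Big\{k,\frac{Tk^{3/2}}{\sqrt\alpha}\Big\}\right).$$

The same quantity $Tk^{3/2}\sqrt{\log p/n}$ governs both theorems. For large $k$, surviving all gradual $T$-round schedules therefore takes $\Theta(T^2k^3\log p)$ samples in this limit. Appendix C.2 gives a cubic lower bound for a schedule that prunes 20% in every round from the fifth onward.

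The proof reduces the dynamics after a screening round to a recursion on the real line.

**Definition 4.2 (Trimming recursion).** Let $D_1=\mathbb R$ and $D_2=(-\infty,1]$. Given thresholds $\vartheta_3,\dots,\vartheta_T>0$, define for $t\ge3$
$$v_t=\frac{\int_{D_{t-1}}x\,\varphi(x)\,dx}{\int_{D_{t-1}}x^2\varphi(x)\,dx},\qquad D_t=\{x\in D_{t-1}:|1-v_tx|\ge\vartheta_t\}.$$
The thresholds are *regular* if, for each $t$, we have $v_t\ne0$ and $|1-v_tx|=\vartheta_t$ at some interior point $x$ of $D_{t-1}$.

**Proposition 4.3 (Limiting dynamics).** Consider noiseless interpolation. Fix $\beta_J$, $T$ and regular thresholds, and let $p\to\infty$ with $n/(2\log p)\to\alpha\in(0,\infty)$. Set $M=\lceil n^{5/2}\rceil$ and $m_t=k+\lfloor\gamma(D_t)M\rfloor$ for $t\ge1$. With $z\sim\mathcal N(0,I_k-\beta_J\beta_J^T)$,
$$\limsup_{p\to\infty}\mathbb P(J\subseteq S_T)\le\mathbb P\big(|\sqrt\alpha\,\beta_j-v_tz_j|\ge\vartheta_t\text{ for all }j\in J,\ 3\le t\le T\big).$$

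The right side is a denoising problem with noise level $|v_t|$. The set $D_t$ records where the surviving irrelevant features lie along one data-dependent direction. Successive rounds trim this set from alternating sides. As it narrows, $|v_t|$ grows until the noise is as large as the signal.

The proposition also shows that Theorem 3.3 fails without the gradual assumption. Take $T=3$. Then $v_3$ is an absolute constant, so for any $\alpha$ the right side tends to zero as $\vartheta_3\to\infty$.

## 5 Conclusion

Gradual pruning on a single dataset keeps the relevant features of an over-parameterized linear model with polylogarithmic dependence on the dimension. The optimal guarantee over gradual schedules is cubic in the sparsity and quadratic in the number of rounds.

Several questions remain. Our lower bound is asymptotic in $p$ and uses constructed schedules that begin with screening. Is the cubic dependence also necessary when the rate is constant from the first round? Our upper bound is uninformative when one feature is removed at a time, and it does not cover exact interpolation of noisy labels. What happens in those cases?

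## Organization of the Supplementary Material

1. Appendix A proves Lemma 3.1 and Theorems 3.2 and 3.3.
2. Appendix B proves Proposition 4.3.
3. Appendix C constructs the schedules of Theorem 4.1.

We use the following *singular value bound* [14, Theorem II.13]. For $N\ge d$, all singular values of an $N\times d$ standard Gaussian matrix lie within $\sqrt d+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.

## A Relevant Features Survive

Write $X_J=s\beta_J^T+ZU^T$ and $W=[Z,\ X_{J^c}]$. Then $W$ is an $n\times(p-1)$ standard Gaussian matrix independent of $(s,y)$. For $S\supseteq J$, put $W_S=[Z,\ X_{S\setminus J}]$.

If $\theta$ is supported on $S$ and $\theta_J=a\beta_J+Ub$, set $w=(b,\theta_{S\setminus J})$. Then
$$X\theta=as+W_Sw,\qquad\|\theta\|^2=a^2+\|w\|^2.\tag{A.1}$$

### A.1 Proof of Lemma 3.1

Fix an orthogonal $O$ and replace $Z$ by $ZO^T$. By (A.1) and uniqueness of the fit, for every $S\supseteq J$ this replaces $b$ by $Ob$. It leaves $a$ and all weights outside $J$ unchanged.

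The protected run selects features using only the weights outside $J$. By induction it selects the same sets, with the same $a_t$ and $\tau_t$. The replacement preserves the law of the data, so averaging over $O$ proves the lemma. ∎

### A.2 Proof of Theorem 3.2

**Step 1: Cancellation is unlikely.** The fit is the projection of the origin onto a convex set that contains $\beta$ and excludes the origin. Therefore
$$a=\langle\theta,\beta\rangle\ge\|\theta\|^2\ge\|w\|^2,\qquad a>0.\tag{A.2}$$

By Lemma 3.1, given $(a_t,\tau_t,\|b_t\|)$, the weight $\theta_j^t$ has the law of $a_t\beta_j+Y$. Here $Y$ is a constant multiple of one coordinate of a uniform unit vector in $\mathbb R^{k-1}$. That coordinate has density proportional to $(1-x^2)^{(k-4)/2}$. Since $k\ge4$, either $Y=0$ or $Y$ has an even density that is non-increasing on $[0,\infty)$.

For $0\le\tau<h$, it follows that
$$\mathbb P(|h+Y|\le\tau)\le\frac{2\tau}{h+\tau}\cdot\frac12\le\frac\tau h .$$
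The final bound is trivial when $\tau\ge h$. Taking $h=a_t|\beta_j|$ gives
$$\mathbb P(|\theta^t_j|\le\tau_t)\le\mathbb E\min\{1,R\tau_t/a_t\}.\tag{A.3}$$

**Step 2: The signal is not shrunk too much.** Let $D=\operatorname{dist}(0,\mathcal C)$, and let $f$ be the unit vector pointing to the nearest point of $\mathcal C$. Then $\langle f,z\rangle\ge D$ for all $z\in\mathcal C$. The vector $g=W^Tf$ is standard Gaussian. With $g_S=W_S^Tf$, equation (A.1) gives
$$D\le a\|s\|+\|g_S\|\|w\| .$$

If $a\|s\|\ge D/2$, then (A.2) yields $\|w\|/a\le a^{-1/2}\le\sqrt{2\|s\|/D}$. Otherwise $\|g_S\|\|w\|\ge D/2$, and (A.2) yields $\|w\|/a\le1/\|w\|\le2\|g_S\|/D$. So, simultaneously for all $S\supseteq J$,
$$\frac{\|w\|}{a}\le C\Big(1+\frac{\|g_S\|}{\sqrt n}\Big)\le C\Big(1+\|g\|_\infty\sqrt{\frac{|S|}{n}}\Big).\tag{A.4}$$

**Step 3: The thresholds are small.** For $t\ge2$, at least $m_t-k+1\ge m_{t-1}/4$ entries of $w$ have magnitude at least $\tau_t$. Thus $\tau_t\le2\|w\|/\sqrt{m_{t-1}}$. Using (A.4) and $\mathbb E\|g\|_\infty\le C\sqrt{\log p}$, we get
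$$\mathbb E\frac{\tau_t}{a_t}\le C\Big(\frac1{\sqrt{m_{t-1}}}+\sqrt{\frac{\log p}{n}}\Big).\tag{A.5}$$

For $t=1$, all columns of $W$ are present. The argument of Appendix A.1 then applies to rotations of the whole of $W$. Hence $w/\|w\|$ is uniform on the sphere and independent of $(a,\|w\|)$. The first inequality in (A.4) gives
$$\mathbb E\,\|\theta^1/a_1-\beta\|_\infty\le C\sqrt{\frac{\log p}{p}}\Big(1+\sqrt{\frac pn}\Big)\le C\sqrt{\frac{\log p}n}.$$
This proves (A.5) for $t=1$ and any $m_1\ge k$. With Markov's inequality, it also proves the one-shot claim at the start of Section 4.

Finally, sum (A.3) over $j\in J$ and $t\le T$, and apply (3.1). ∎

### A.3 Proof of Theorem 3.3

We may assume that $kR\sqrt{\log p/n}$ is below a small constant, since otherwise the claim is trivial.

With probability at least $1-Ce^{-cn}$, the hypotheses of Theorem 3.2 on $(s,y)$ hold with $B=B(\sigma,\nu)$, and $s$ is interior to $\mathcal C$ when $\nu>0$. The optimality conditions then show that every fit with $S\supseteq J$ satisfies
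$$(X_S^TX_S/n+\lambda I)\,\theta_S=X_S^Ty/n\quad\text{for some }\lambda=\lambda(S)\ge0.$$

Fix a small constant $c_0$. Apply the singular value bound to $[X_S,\ \epsilon]$ and take a union bound over $S$. With probability at least $1-1/p$, every nonempty $S$ with $|S|\le c_0n/\log p$ satisfies
$$\|X_S^TX_S/n-I\|+\|X_S^T\epsilon\|/n\le C\sqrt{|S|\log p/n}.$$
For such $S\supseteq J$, and uniformly in $\lambda\ge0$, this implies
$$\|(1+\lambda)\theta(S)-\beta\|\le C\sqrt{|S|\log p/n}\le\tfrac12.\tag{A.6}$$

The first round is covered by (A.5). Each later round falls into one of three cases.

- If $m_{t-1}>c_0n/\log p$, then $m_t\ge2k$, and (A.5) bounds $\mathbb E[\tau_t/a_t]$ by $C\sqrt{\log p/n}$.
- If $4k\le m_{t-1}\le c_0n/\log p$, then (A.6) gives $\|w\|/a\le C\sqrt{m_{t-1}\log p/n}$. Hence $\tau_t/a_t\le C\sqrt{\log p/n}$.
- If $m_{t-1}<4k$, the error in (A.6) is below $1/(2R)$. Every relevant weight then exceeds every irrelevant one.

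Sum (A.3) over the first round and the rounds of the first two kinds. The excluded events contribute at most $CkT(e^{-cn}+1/p)$, which is absorbed in the stated bound. ∎

## B Deriving the Limiting Dynamics

We prove Proposition 4.3 by analyzing the protected run. In this appendix, estimates hold with probability tending to one, and constants may depend on the fixed parameters. The notation $\tilde O$ also hides powers of $\log n$. Put $\eta=\sqrt{n/M}\asymp n^{-3/4}$, and recall that $\log p\asymp n$.

**Step 1: The weights are regression residuals.** Condition on $s=y$, and rotate $\mathbb R^n$ so that $s$ points along the first axis. Write irrelevant column $i$ as $(g_i,x_i)\in\mathbb R\times\mathbb R^{n-1}$. Let $g_Z^T$ be the first row of $Z$, and let $Z_\perp$ consist of its other rows.

For $S\supseteq J$ with $|S|>n$, the fit is $X_S^T(ss^T+W_SW_S^T)^{-1}s$. By the Sherman–Morrison formula, it is a positive multiple of $X_S^Tu$, where
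$$u=\arg\min\{\|W_S^Tu\|:u_1=1\}.\tag{B.1}$$

**Step 2: The screening round.** In round one, the last $n-1$ entries of $u$ are least-squares coefficients of a Gaussian response on an independent Gaussian design with $p-1$ rows. Their norm is $O(\sqrt{n/p})$. Since $\max_i\|x_i\|=O(\sqrt n)$, the irrelevant entries of $X^Tu$ are $g_i+O(n/\sqrt p)$.

Let $\Gamma$ be the $M$-th largest $|g_i|$. Standard estimates for Gaussian order statistics give three facts:

- $\Gamma\sim\sqrt{2\log p}$;
- $\max_i|g_i|-\Gamma=O(\log n/\Gamma)$;
- the gap between $\Gamma$ and the next order statistic, which has order $1/(M\Gamma)$, exceeds $n^{-4}$.

Since $n/\sqrt p$ is exponentially small, round one keeps exactly the $M$ largest $|g_i|$. We may therefore start the run from this set, which depends only on the $g_i$.

Relabel the set as $[M]$, and flip column signs so that $g_i>0$. The matrix $A$ with rows $x_i^T$, $i\in[M]$, is standard Gaussian. It is independent of $Z$ and of
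$$h=(g_i/\Gamma)_{i\le M},\qquad h_i=1+O(\log n/n).$$

For $t\ge1$, let $I_t\subseteq[M]$ be the irrelevant features kept in round $t$. For $t\ge2$, write $u=(1,-\Gamma c_t)$ in (B.1), and rescale the weights to $X_S^Tu/\Gamma$. They become
$$\theta_i^t=h_i-\langle x_i,c_t\rangle\quad(i\in I_{t-1}),\qquad\theta_J^t=\frac{\|s\|}\Gamma\beta_J+U\Big(\frac{g_Z}\Gamma-Z_\perp^Tc_t\Big).\tag{B.2}$$
The normal equations are
$$K_tc_t=\sum_{i\in I_{t-1}}h_ix_i+\frac{Z_\perp g_Z}{\Gamma},\qquad K_t=\sum_{i\in I_{t-1}}x_ix_i^T+Z_\perp Z_\perp^T.\tag{B.3}$$

**Step 3: A distinguished direction.** Let $\hat h=h/\|h\|$, $e=A^Th/\|A^Th\|$ and $\xi=Ae$. We can represent
$$A=\hat h(A^T\hat h)^T+(I-\hat h\hat h^T)A',$$
with $A'$ standard Gaussian and independent of $(h,A^T\hat h)$. Two consequences follow.

First, $\xi_i=\xi_i'+O(\eta)$ uniformly in $i$, where $\xi'=A'e$ has i.i.d. $\mathcal N(0,1)$ entries independent of $h$.

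Second, $A(I-ee^T)=(I-\hat h\hat h^T)A'(I-ee^T)$. Given $(h,e,\xi)$, the rows of $A'(I-ee^T)$ are independent standard Gaussians on $e^\perp$.

We record three estimates.

- **(F1)** For a vector $r$ determined by $(h,e,\xi)$, we have $\|(I-ee^T)A^Tr\|\le C\sqrt n\,\|(I-\hat h\hat h^T)r\|$.
- **(F2)** For all $d\ge n$, every submatrix of at most $d$ rows of $A$ has norm at most $C\sqrt{d\log n}$.
- **(F3)** For all $v\ne0$ and all intervals $H$, we have $\#\{i:h_i-v\xi_i\in H\}\le M(|H|/|v|+C\eta)$.

Estimate (F1) follows from the conditional Gaussianity. Estimate (F2) is the singular value bound with a union bound over row sets. For (F3), condition on $h$ and apply the Vapnik–Chervonenkis inequality to strips in the plane and the independent points $(h_i,\xi_i')$. The uniform deviation of the counts is $\tilde O(\sqrt M)\le\eta M$. Replacing $\xi'$ by $\xi$ widens $H$ by $O(\eta|v|)$.

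**Step 4: A scalar run.** Put $\bar I_1=[M]$. For $t\ge2$, define
$$\bar v_t=\frac{\sum_{i\in\bar I_{t-1}}h_i\xi_i}{\sum_{i\in\bar I_{t-1}}\xi_i^2},$$
and let $\bar I_t\subset\bar I_{t-1}$ index the $m_t-k$ largest values of $|h_i-\bar v_t\xi_i|$. This run depends only on $(h,\xi)$.

We have $\bar v_2=\|A^Th\|/\|\xi\|^2\asymp\eta$, while $h_i-1=o(\eta)$. All the values $h_i-\bar v_2\xi_i$ are thus positive, and they are ordered as $-\xi_i+o(1)$. So $\bar I_2$ differs from $\{i:\xi_i\in D_2\}$ in $o(M)$ indices.

Suppose the same holds for $\bar I_{t-1}$ and $D_{t-1}$, which is a finite union of intervals. The law of large numbers gives $\bar v_t\to v_t$. Here the $o(M)$ exceptional indices are negligible by Cauchy–Schwarz and $\sum_i\xi_i^4=O(M)$. Since $v_t\neq0$, the variable $|1-v_tx|$ has no atoms under $\gamma$. Hence $\bar I_t$ differs from $\{i:\xi_i\in D_t\}$ in $o(M)$ indices. By induction these statements hold for all $3\le t\le T$.

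**Step 5: The protected run follows the scalar run.** We prove by induction on $t\ge2$ that
$$\|c_t-\bar v_te\|=\tilde O(\eta|\bar v_t|),\qquad|I_t\,\triangle\,\bar I_t|=\tilde O(\eta M).\tag{B.4}$$
The induction starts from $I_1=\bar I_1$.

*The matrix $K_t$.* Consider $\sum_{i\in\bar I_{t-1}}x_ix_i^T$ in the splitting $\mathbb Re\oplus e^\perp$. By Step 3 and the singular value bound, its block on $e^\perp$ is $|\bar I_{t-1}|I+o(M)$, and its off-diagonal block is $o(M)$. By Step 4, its remaining entry is of order $M$. By (F2), passing from $\bar I_{t-1}$ to $I_{t-1}$ changes the matrix by $\tilde O(\eta M)$. Therefore $K_t\succeq cMI$.

*The coefficient $c_t$.* From (B.3),
$$K_t(c_t-\bar v_te)=\sum_{i\in I_{t-1}}(h_i-\bar v_t\xi_i)x_i+Z_\perp\Big(\frac{g_Z}\Gamma-\bar v_tZ_\perp^Te\Big).$$
As $e$ is independent of $Z$, the last term is $\tilde O(1+\sqrt n|\bar v_t|)=O(\eta M|\bar v_t|)$.

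Take the sum over $\bar I_{t-1}$ in place of $I_{t-1}$. Its component along $e$ vanishes by the definition of $\bar v_t$. By (F1), the rest is $O(\eta M|\bar v_t|)$. For $t\ge3$ this uses $|\bar v_t|\asymp1$. For $t=2$ it uses $(I-\hat h\hat h^T)h=0$.

The change of index set costs nothing for $t=2$, and costs $\tilde O(\eta M)$ for $t\ge3$ by (F2). This proves the first half of (B.4).

*The selected set.* Apply (F2) with $d=n$. For all but $n$ indices,
$$|\langle x_i,c_t-\bar v_te\rangle|\le\kappa:=C\sqrt{\log n}\,\|c_t-\bar v_te\|=\tilde O(\eta|\bar v_t|).$$
Set these indices aside, together with $I_{t-1}\triangle\bar I_{t-1}$.

If the protected cutoff is at least the scalar cutoff, every remaining index of $I_t\setminus\bar I_t$ has scalar magnitude within $\kappa$ of the scalar cutoff. Otherwise the same is true of $\bar I_t\setminus I_t$. By (F3), there are $\tilde O(\eta M)$ such indices. Since $|I_t|=|\bar I_t|$, the second half of (B.4) follows.

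**Step 6: The relevant weights.** Let $t\ge3$. We have $\|Z_\perp\|=O(\sqrt n)$ and $\sqrt n\,\eta\asymp n^{-1/4}$. So (B.2) and (B.4) give
$$\theta_J^t=\sqrt\alpha\,\beta_J-v_tz+o(1),\qquad z=UZ_\perp^Te\sim\mathcal N(0,I_k-\beta_J\beta_J^T).$$

By regularity, for every $\delta>0$, a positive fraction of $[M]$ is discarded in round $t$ of the scalar run with magnitude above $\vartheta_t-\delta$. By Step 5, all but $o(M)$ of these indices are also discarded in round $t$ of the protected run, with magnitudes changed by $o(1)$. Thus $\tau_t\ge\vartheta_t-o(1)$ in the scale of (B.2). The second inclusion in (3.1) proves the proposition. ∎

## C Theorem 3.3 is Tight

### C.1 Proof of Theorem 4.1

Put $\mu=\sqrt{\alpha/k}$ and $V=\max\{\mu,1\}$. We may assume $\mu\le kT$, since otherwise the claimed bound exceeds one when $c\le\log2$. We choose the thresholds by describing the sets $D_t$. Round $t$ removes an open interval centered at $1/v_t$, and its length is ours to choose.

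**Step 1: Removing the tails.** We have $v_3=-\varphi(1)/(\gamma(D_2)-\varphi(1))$, so $b:=2/|v_3|\in(4.9,5)$. For $a\in[0.9,1]$ we can take
$$D_3=(-\infty,a-b]\cup[-a,1].$$
Its first moment is $\varphi(a)-\varphi(1)-\varphi(b-a)$. This is positive at $a=0.9$ and negative at $a=1$. For any small $\delta>0$, choose $a$ so that it equals $-\delta$.

Then $v_4<0$ and $|v_4|=O(\delta)$. We can therefore take
$$D_4=(-\infty,-L]\cup[-\tfrac12,1],\qquad L=2/|v_4|-\tfrac12 .$$
Each of rounds two to four keeps more than half of the Gaussian mass.

As $\delta\to0$ we have $L\to\infty$, and the tail's contribution to every moment vanishes. We describe the remaining rounds without the tail. There are finitely many of them, and every inequality required of them holds with slack. So the same cuts remain valid, with the same bounds, once $\delta$ is small enough.

**Step 2: Trimming from alternating sides.** Suppose the current set is $[-l',l]$ with $0<l'<l\le1$. The next slope is
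$$F(l,l')=\frac{\int_{l'}^{l}x\varphi(x)\,dx}{\int_{-l'}^{l}x^2\varphi(x)\,dx}>0 .$$
Since $x\varphi(x)$ increases on $[0,1]$, we have $\int_{l'}^l(2x-l-l')\,x\varphi(x)\,dx\ge0$. It follows that
$$2/F(l,l')>l+l'.\tag{C.1}$$

Given $0<l''<l'$, choose the threshold $1-Fl''$, which is positive by (C.1). The round removes $(l'',2/F-l'')$. By (C.1), it leaves exactly $[-l',l'']$. This is a mirror image of the situation we started from.

Thus any positive sequence $1=l_3>l_4=\frac12>l_5>\dots$ is realized by regular thresholds, with
$$v_{t+1}=(-1)^tF(l_{t-1},l_t),\qquad\vartheta_{t+1}=1-|v_{t+1}|\,l_{t+1}\qquad(t\ge4).$$
If $l_{t+1}\ge l_t/2$ throughout, each round keeps more than half of the mass, because $\gamma([0,l/2])>\gamma([0,l])/2$. The schedule of Proposition 4.3 is then gradual for large $p$.

**Step 3: Sweeping the noise level.** Let $q=1/\lfloor T/2\rfloor$, $r=1-q$ and $\varepsilon=q/V$. Decrease $l_t$ to $\varepsilon$ by factors of at most two. This takes at most $\log_2(kT^2)$ rounds. From then on, set $l_{t+1}=rl_t$. If $C_0$ is large, then $q$ is small and at least $1/q+2$ rounds remain.

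For $l\le\varepsilon\le q$, the density $\varphi$ is constant on $[-l,l]$ up to a factor $1+O(q^2)$. Hence
$$F(l,rl)=\frac{3(1-r^2)}{2(1+r^3)}\cdot\frac{1+O(q^2)}{l}=\frac{3q}{2l}\,(1+O(q)).$$

Consider the rounds with $l=\varepsilon r^i$ for $0\le i<1/q$. They have $V<|v_t|<5V$ and $\vartheta_t>1/2$. At least $1/(3q)$ of them have $v_t>0$, and consecutive positive slopes have ratio greater than $1+q$. Let $E$ be the union, over the rounds with positive slope, of the intervals
$$\{x:|\mu-v_tx|<1/2\}.$$

Each interval lies in $[-2,2]$ and has length at least $1/(5V)$. If $\mu<1$, a single interval gives $\gamma(E)\ge c$. If $\mu\ge1$, the centers $\mu/v_t$ are at least $q/5$ apart, so $E$ has length at least $\min\{q,1/\mu\}/(15q)$. In both cases,
$$\gamma(E)\ge c\min\{1,T/\mu\}.$$

**Step 4: Some relevant weight is cancelled.** By Proposition 4.3, the limiting survival probability is at most $\mathbb P(z_j\notin E\text{ for all }j\in J)$.

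Any $\lfloor k/2\rfloor$ coordinates of $z$ have covariance $I-\mathbf 1\mathbf 1^T/k$. This matrix is at most $I$ and has determinant at least $1/2$. Their joint density is therefore at most $\sqrt2$ times the standard Gaussian density. We conclude that
$$\limsup_{p\to\infty}\mathbb P(J\subseteq S_T)\le\sqrt2\,(1-\gamma(E))^{\lfloor k/2\rfloor}\le2\exp\big(-c\min\{k,kT/\mu\}\big).$$
Since $kT/\mu=Tk^{3/2}/\sqrt\alpha$, the theorem follows. ∎

### C.2 Pruning 20% per round

Define $l_t$ by $\gamma([0,l_t])=0.8^{\,t-3}\gamma([0,1])$ for $t\ge3$. Since $l_4<0.9$, Step 1 works with $l_4$ in place of $1/2$. Without the tail, every round from the fifth onward then removes exactly 20% of the mass.

Concavity of $l\mapsto\gamma([0,l])$ gives $l_{t+1}\le0.8\,l_t$, and clearly $l_{t+1}\ge cl_t$. Thus $|v_t|\asymp1/l_t$, and (C.1) gives $\vartheta_t>0.2$. Within $O(1+\log V)$ rounds, some slope satisfies $V<|v_t|<CV$.

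These bounds persist for small $\delta$ when the cuts are adjusted to keep the rate at exactly 20% in the presence of the tail. That single round gives a set $E$ with $\gamma(E)\ge c/V$. Step 4 then yields
$$\limsup_{p\to\infty}\mathbb P(J\subseteq S_T)\le2\exp\big(-c\min\{k,\,k^{3/2}/\sqrt\alpha\}\big)$$
for every $T\ge C(1+\log V)$. ∎
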